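# A Short Proof of the Endpoint Rate for the Generalized BH Procedure with a Unimodal Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## 1 Main Result

### 1.1 Ideal Procedure

This note concerns multiple testing with a single rejection interval. The procedure of Benjamini and Hochberg [1995] rejects a half-line, whose limit was identified by Genovese and Wasserman [2002]. The manuscript *Outline* [2011] lets both endpoints move, to allow for a non-monotone likelihood ratio. Its main convergence result, Theorem 3, gives the rate $n^{-1/4}$ for both endpoints, assuming smooth densities, a unimodal likelihood ratio with a high enough mode, and a nondegenerate optimum. We prove that theorem from one identity and one comparison interval.

Fix $q,\epsilon\in(0,1)$. Let $f_0>0$ and $f_1$ be densities in $C^1(\mathbb R)$, with CDFs $F_0$ and $F_1$. Put
$$F=(1-\epsilon)F_0+\epsilon F_1,\qquad f=F',\qquad h=\frac{f_1}{f_0},\qquad q'=\frac{q\epsilon}{1-q(1-\epsilon)}.$$
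For a CDF $G$ and $a\in\mathbb R$, define
$$b_a(G)=\max\{b\in[a,\infty]:\ F_0(b)-F_0(a)\le q\,(G(b)-G(a))\}.\tag{1.1}$$
Suppose that $g(a)=F(b_a(F))-F(a)$ is maximized at $a_0$ and that $b_0=b_{a_0}(F)$ is finite. The *Outline* presupposes the same, since its hypotheses involve derivatives at these two points. We call $(a_0,b_0]$ the ideal interval.

### 1.2 Empirical Procedure

Let $F_n$ be the empirical CDF of $X_1,\dots,X_n$. Let $a_n$ be any measurably chosen maximizer of
$$g_n(a)=F_n(b_a(F_n))-F_n(a),$$
and put $b_n=b_{a_n}(F_n)$. Thus $(a_n,b_n]$ contains the most observations among the intervals satisfying the constraint in (1.1) with $G=F_n$.

### 1.3 Convergence rate of the endpoints

We call $h$ unimodal if it is nondecreasing up to some point and nonincreasing afterwards. We write $\|\cdot\|$ for the supremum norm.

**Theorem 1** (Theorem 3 of the *Outline*). *In the setting above, assume that $h$ is unimodal, that $\max_x h(x)>1/q'$, and that*
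$$g''(a_0)\neq0.\tag{1.2}$$
*Then there are constants $c,C>0$ such that every sample with $\|F_n-F\|\le c$ satisfies*
$$|a_n-a_0|+|b_n-b_0|\le C\,\|F_n-F\|^{1/2}.\tag{1.3}$$
*In particular, if the $X_i$ are independent with CDF $F$, then*
$$|a_n-a_0|=O_p(n^{-1/4})\quad\text{and}\quad |b_n-b_0|=O_p(n^{-1/4}).$$

The proof is in the appendix. The only result it quotes is the inequality of Dvoretzky et al. [1956], with the constant of Massart [1990]: for independent observations from $F$,
$$P(\|F_n-F\|>x)\le 2e^{-2nx^2},\qquad x>0.\tag{1.4}$$
The proof also shows that $g''(a_0)$ exists, and that (1.2) holds exactly when at least one of $h'(a_0)$ and $h'(b_0)$ is nonzero. The likelihood ratio may be flat at the other endpoint.

Three comments relate Theorem 1 to the original statement.

(a) Condition (1.2) is the *Outline*'s condition (1.6), with a misprinted subscript corrected. Let $b'$ and $b''$ be the derivatives of $a\mapsto b_a(F)$ at $a_0$, and put
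$$Q_j=f_j'(b_0)(b')^2+f_j(b_0)b''-f_j'(a_0),\qquad j=0,1.$$
The constraint is an equality near $a_0$. Differentiating it twice gives $Q_0=q'Q_1=qg''(a_0)$. The printed expression has $j=1$ in the outer terms and $j=0$ in the middle, and either consistent choice gives (1.2). The *Outline* uses the condition only through its Lemma 5.6, which is the statement (1.2). Section 2 gives an example in which the mixed expression is insufficient.

(b) The *Outline* writes $O(n^{-1/4})$ for a bound derived from $\|F_n-F\|=O_p(n^{-1/2})$, so we read it in probability. Theorem 2 below covers the almost sure reading as well. The assumption that $h(x)\to0$ as $x\to\pm\infty$ is not needed.

(c) The *Outline*'s algorithm searches only intervals longer than $0.5$, although its theorem has no such restriction. If $b_0-a_0>0.5$, our proof applies unchanged to the maximizer over intervals longer than $0.5$, because the comparison interval is then long enough.

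### 1.4 Comparison with earlier arguments

The only earlier proof of the endpoint rate that we know is the one in the *Outline*. It uses six lemmas. They establish convergence of the random root $b_a(F_n)$, control that root uniformly near $a_0$, localize $a_n$, and approximate $g_n$ by $g$, after which $g$ is expanded.

Zhao [2019, Theorem 5] studies the procedure under the name CLAT and gives the rate $n^{-1/2}$ for the proportion of rejections, rather than a rate for the endpoints. Chen et al. [2018, Theorem 3] prove consistency, without a rate, for a closely related scan procedure.

Our proof estimates neither of the random functions $a\mapsto b_a(F_n)$ and $g_n$, and it has no separate consistency step. Identity (3.2) below expresses a weighted distance from the ideal interval as

> violation of the constraint $+\ \lambda\times$ loss of rejection probability,

for a constant $\lambda>0$. For the empirical interval, the first term is at most a constant times $\|F_n-F\|$ by definition. So is the second, by comparison with a slightly shortened ideal interval.

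Both ingredients have precedents. The identity is the Neyman–Pearson calculation with its remainder kept. It is standard in the excess mass approach to level sets and minimum volume sets (Müller and Sawitzki [1991], Polonik [1995, 1997]; see also Berthet and Einmahl [2020, Section 2.2]). Shortening the ideal interval to make it empirically feasible appears, in qualitative form, in Lemma 3 of Chen et al. [2018]. Our contribution is to combine them for the random constraint in (1.1). The same identity also controls the total mass, which is why one nonzero slope suffices.

### 1.5 Dependence

Inequality (1.3) is deterministic. Under the assumptions of Theorem 1 on $h$ and $g$, any sampling scheme with $\|F_n-F\|=O_p(\rho_n)$ and $\rho_n\to0$ therefore gives the endpoint rate $O_p(\rho_n^{1/2})$. This is the implication used in Section 1.6 of the *Outline*.

## 2 More on the Convergence Rate

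Nothing in this section is needed for Theorem 1. With a more careful choice of the comparison interval, the same identity improves the exponent.

**Theorem 2.** *Under the assumptions of Theorem 1, with the $X_i$ independent with CDF $F$,*
$$|a_n-a_0|+|b_n-b_0|=O_p(n^{-1/3}).$$
*Moreover, for every $\gamma<1/3$, the left side is almost surely $O(n^{-\gamma})$.*

The exponent $1/3$ is familiar from the shorth (Kim and Pollard [1990]) and from level sets with a prescribed level, mass or volume (Berthet and Einmahl [2020]). The dyadic decomposition in our proof is the usual one from that literature.

We now return to the misprint in comment (a). Take $f_0=\phi$, the standard normal density. Let $h$ be smooth, even, nonincreasing in $|x|$ and vanishing at infinity, with $\int h\phi=1$ and $h=1/2$ near $\pm1$. Choose $q$ so that $(-1,1]$ meets the ideal constraint with equality. Then $1/q'$ is the $\phi$-weighted average of $h$ on that interval, so $1<1/q'<\max h$.

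By (3.2), the interval $(-1,1]$ is ideal, and so is every nearby interval with the same null probability. At $a_0=-1$ we have $b'=1$ and $b''=2$, so the mixed expression equals
$$-\tfrac12\phi(1)+2\phi(1)-\tfrac12\phi(1)\ne0.$$
By continuity it is also nonzero at the neighboring maximizers. But $a_n$ cannot converge to two different points.

## 3 Appendix

Throughout, $C$ denotes a nonrandom constant that does not depend on $n$ and may change between occurrences.

### Proof of Theorem 1

Change variables to $t=F(x)$, so that the $F$-probability of an interval becomes its length $|T|$. Define
$$r(t)=\frac{f_0}{f}\big(F^{-1}(t)\big)-q=\frac1{1-\epsilon+\epsilon h(F^{-1}(t))}-q,\qquad s(T)=\int_T r.$$
The function $r$ is bounded and $C^1$ on $(0,1)$, with $\int_0^1r=1-q>0$. Its sublevel sets are intervals because $h$ is unimodal. It is negative somewhere because $\max h>1/q'$.

Let $P_n$ be the empirical measure of the points $F(X_i)$, and put
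$$\nu(T)=P_n(T)-|T|,\qquad \delta=\sup_{T\text{ an interval}}|\nu(T)|\le2\|F_n-F\|.$$
The ideal constraint now reads $s(T)\le0$, and the empirical constraint reads $s(T)\le q\nu(T)$. Write $T_0=(\alpha,\beta]$ and $T_n=(u,v]$ for the images of the ideal and empirical intervals. Then $0<\alpha<\beta<1$. Put $m=\beta-\alpha$.

**Step 1: the identity.** No interval of length at least $m$ has $s<0$. Such an interval would not be all of $(0,1)$, so a small change of its endpoints would make it longer than $m$ while keeping $s<0$. This would contradict the choice of $T_0$.

Hence $t\mapsto\int_t^{t+m}r$ is nonnegative and vanishes at $\alpha$. Its derivative there is zero, so
$$s(T_0)=0,\qquad r(\alpha)=r(\beta)=:\lambda.$$
We have $\lambda>0$, since otherwise the interval $\{r\le0\}$ would contain $T_0$ and have $s<0$.

The interval $\{r\le\lambda\}$ contains $\alpha$ and $\beta$. The interval $\{r<\lambda\}$ contains neither, but it meets $T_0$ because $s(T_0)=0$. Therefore
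$$r\le\lambda\ \text{ on }T_0,\qquad r\ge\lambda\ \text{ off }T_0.\tag{3.1}$$
Integrating $(1_T-1_{T_0})(r-\lambda)$ now gives, for every interval $T$,
$$D(T):=\int_{T\triangle T_0}|r-\lambda|\;=\;s(T)+\lambda\,(m-|T|).\tag{3.2}$$

**Step 2: the meaning of (1.2).** Let $y(t)$ be the largest $y$ with $\int_t^y r\le0$. Since $r$ is positive near $\beta$ and to its right, the implicit function theorem shows that, near $\alpha$, the function $y$ is $C^2$ and $\int_t^{y(t)}r=0$. Thus $r(y(t))\,y'(t)=r(t)$, which gives $y'(\alpha)=1$ and $\lambda y''(\alpha)=r'(\alpha)-r'(\beta)$. Since $g(a)=y(F(a))-F(a)$,
$$g''(a_0)=f(a_0)^2\,\frac{r'(\alpha)-r'(\beta)}{\lambda}.$$
By (3.1), $r'(\alpha)\le0\le r'(\beta)$. So (1.2) says exactly that at least one of these slopes is nonzero.

**Step 3: the comparison.** Let $T'=(\alpha,\beta-\delta/\lambda]$. Near $\beta$ we have $r\ge q\lambda$. Hence, when $\delta$ is below a fixed constant,
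$$s(T')\le-q\delta\le q\nu(T').$$
So $T'$ satisfies the empirical constraint, and $P_n(T_n)\ge P_n(T')$. It follows that $m-|T_n|\le\delta/\lambda+2\delta$. Also $s(T_n)\le q\nu(T_n)\le\delta$. Inserting these bounds in (3.2) gives
$$D(T_n)\le2(1+\lambda)\delta.\tag{3.3}$$
Since $D(T_n)\ge0$, identity (3.2) also gives $|T_n|-m\le\delta/\lambda$. Thus
$$\big|(v-\beta)-(u-\alpha)\big|=\big||T_n|-m\big|\le(2+1/\lambda)\,\delta.\tag{3.4}$$

**Step 4: the endpoints.** Suppose that $r'(\alpha)\ne0$. In the other case, exchange the left and right endpoints in this step. Choose $\kappa>0$ and $0<\eta<\min(m,\alpha)$ such that
$$|r(t)-\lambda|\ge2\kappa|t-\alpha|\qquad\text{for }|t-\alpha|\le\eta.$$
If $T_n$ meets $T_0$, then $T_n\triangle T_0$ contains every point strictly between $u$ and $\alpha$. Otherwise it contains $T_0$. In both cases it contains an interval of length $\eta|u-\alpha|\le\eta$ with one end at $\alpha$. Integrating over that interval gives
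$$D(T_n)\ge\kappa\eta^2(u-\alpha)^2.$$
Put $d=|u-\alpha|+|v-\beta|$. By (3.4) and then (3.3),
$$d^2\le C\big(D(T_n)+\delta^2\big)\le C\delta.\tag{3.5}$$
Since $f$ is continuous and positive, $F^{-1}$ is Lipschitz near $\alpha$ and $\beta$. This proves (1.3), and (1.4) gives the rate. □

### Proof of Theorem 2

Keep the notation above, and first suppose that $\delta$ is below a small fixed constant. The function
$$w\mapsto s((\alpha,w])-q\nu((\alpha,w])$$
is nonpositive at $\beta-\delta/\lambda$ by Step 3, and positive at $\beta+\delta/\lambda$ by (3.1). It is right-continuous and has only finitely many jumps, all downward. It therefore has a zero $w$ between these points.

Put $T^*=(\alpha,w]$. Then $s(T^*)=q\nu(T^*)$, so $P_n(T_n)\ge P_n(T^*)$. With $Z=\nu(T_n)-\nu(T^*)$, we obtain
$$s(T_n)-s(T^*)\le qZ,\qquad |T^*|-|T_n|\le Z.$$
By (3.2), $D(T_n)\le D(T^*)+(q+\lambda)Z$. Since $r$ is $C^1$ near $\beta$, we have $D(T^*)\le C\delta^2$.

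Let $\omega(t)$ be the supremum of $|\nu(J)|$ over intervals $J\subset[0,1]$ contained in $[\alpha-t,\alpha+t]$ or in $[\beta-t,\beta+t]$. Then $Z\le2\omega(d+\delta/\lambda)$, and the first inequality in (3.5) gives
$$d^2\le C\big(\delta^2+\omega(d+\delta/\lambda)\big).$$
Consequently there is a constant $c>0$ such that, for every sample and every $0<t\le2$,
$$t<d\le2t\quad\Longrightarrow\quad\delta>ct\ \text{ or }\ \omega(3t)>ct^2.\tag{3.6}$$

Fix an integer $k\ge1$. Integrating (1.4) gives $E\delta^{2k}\le C_kn^{-k}$. To bound $\omega(t)$ for $t\ge1/n$, let $W$ be either of its two windows, intersected with $[0,1]$. Let $N$ be the number of transformed observations in $W$. Given $N$, these are independent and uniform on $W$. Write $\delta_W$ for the analogue of $\delta$ for these $N$ points, with $\delta_W=0$ if $N=0$. Then
$$n\sup_{J\subset W}|\nu(J)|\le N\delta_W+\big|N-n|W|\big|.$$
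Since $N$ is binomial with mean at most $2nt$, and $nt\ge1$, both $EN^k$ and $E(N-n|W|)^{2k}$ are at most $C_k(nt)^k$. Applying (1.4) conditionally on $N$ therefore gives $E\,\omega(t)^{2k}\le C_k(t/n)^k$.

Markov's inequality and (3.6) now yield $P(t<d\le2t)\le C_k(nt^3)^{-k}$ for $1/n\le t\le2$. Since $d\le2$, summing over $t,2t,4t,\dots$ gives
$$P(d>t)\le C_k(nt^3)^{-k},\qquad t\ge1/n.$$
Taking $t=Mn^{-1/3}$ with $M$ large shows that $d=O_p(n^{-1/3})$. Taking $t=n^{-\gamma}$ and $k>1/(1-3\gamma)$, the Borel–Cantelli lemma shows that $d=O(n^{-\gamma})$ almost surely. Both bounds pass through $F^{-1}$ as before. □
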